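\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Approximation Schemes for Short-term Fair Scheduling over Independent Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station which must give each of $n$ users its quota of the $s$ time-slots in a fairness window faces a dynamic program with exponentially many states. Known near-optimal schedulers avoid this difficulty by letting every user receive many slots per window. In this work, that requirement is removed for channels which have known laws, are independent across users, and are i.i.d.\ over time. First, consider one active user per slot and arbitrary finitely supported nonnegative utilities. A linear program of polynomial size is shown to give the optimal short-term utility up to a factor $1-O(s^{-1/13})$, and a polynomial-time scheduler attains this bound. The constant does not depend on the number of users, their laws or their quotas. This holds if the quotas are exact or the lower quotas leave at least $\sqrt s$ slots free. Otherwise there is a further loss of at most $1/\sqrt s$ times the largest utility. Second, fix the maximum number of active users per slot and a finite alphabet of channel states, and let the lower quotas be positive. For any utility in $[0,1]$ which depends on the multiset of active states, a polynomial-time scheduler is constructed which is within any fixed additive error of the optimum at every feasible window-length. Both schedulers are fair with probability one.
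\end{abstract}

\section{Introduction}
Opportunistic scheduling raises the throughput of a cell by serving users when their channels are strong. Temporal fairness restrains it by bounding the fraction of time-slots given to each user. If the bounds have to hold only in the long run, the optimal scheduler adds a fixed threshold to the utility of each user \cite{liu,noma}. Latency requirements, however, call for the bounds to hold within a window of $s$ slots \cite{kr}.

Shahsavari, Shirani and Erkip \cite{sse} formulated the multi-user version of this short-term problem and set the goal of finding strategies whose utility is close to the optimum $U_s^*$. They characterized the feasible window-lengths, and showed that a threshold strategy with a feasibility check approaches the long-term optimum as $s$ grows with the users held fixed. Related guarantees in online resource allocation also require large quotas \cite{djsw}. In a short window, though, a user may receive only a few slots. The long-term optimum can then exceed $U_s^*$ by a constant factor (Example \ref{ex}), and the dynamic program for $U_s^*$ has exponentially many states in the number of users.

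Approximation of the optimal online policy has been studied for stochastic matching, which is the case of one active user per slot, no lower quotas and unit upper quotas. Constant factors are achievable in polynomial time \cite{ppsw}, for instance $0.678$ \cite{bdpsw}. Teng and Yang \cite{ty} proved that approximation within some fixed factor is NP-hard even for i.i.d.\ arrivals, if the weights within an arrival may be dependent. Approximation schemes are known for constant-depth laminar selection \cite{anss} and for selecting one item in random order \cite{dgrtt}. Results on heterogeneous weakly coupled systems such as \cite{zhw} take the per-slot budget proportional to the number of users, whereas a cell activates only a few users at a time.

In this work, we show that independence of the users' channels makes $U_s^*$ approachable for every window-length and every number of users. The laws are assumed known and the slots i.i.d.
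\begin{itemize}
\item For one active user per slot and finitely supported nonnegative utilities, an explicit linear program determines $U_s^*$ up to a factor $1-O(s^{-1/13})$ with a universal constant (Theorem \ref{th1}). This yields a polynomial-time approximation scheme (Corollary \ref{cor}). These statements require exact quotas, or at least $\sqrt s$ slots not claimed by lower quotas. In the remaining cases the bound has an additional additive term.
\item For a fixed maximum number of active users, a fixed finite channel alphabet and positive lower quotas, there is a polynomial-time scheme with arbitrarily small additive error (Theorem \ref{th2}). The utility may be any $[0,1]$-valued function of the multiset of active channel states. It need not be monotone, additive or submodular. The degree of the polynomial is very large, so this result settles a question of complexity and is not a practical design.
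\end{itemize}

Several ingredients are borrowed. Coupling small dynamic programs through constraints on expectations appears in \cite{anss}. The coupling constraint used here is a Poisson form of Border's inequalities \cite{border}, close to the majorization form in \cite{hr} and to the linear program in \cite{hs}. Rounding agents to finitely many types is used in \cite{dp,dgrtt}, and one of our repair steps is the lost boarding pass process \cite{hl}. The main new steps are a system of random delays which turns solutions of the linear program into almost collision-free requests, and an exchange argument which bounds the number of user types.

Section \ref{not} gives the notation and Section \ref{form} the model. Section \ref{char} characterizes the optimal utility for one active user per slot. Section \ref{multi} constructs the multi-user strategy, and Section \ref{conc} concludes.

\section{Notation}\label{not}
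We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and use the convention $0\cdot\infty=0$. For a vector $x$ and an index set $S$, let $x(S)=\sum_{v\in S}x_v$. Running times are expected times, and do not count the precision of logarithms and random numbers. We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables with values in $[0,b]$ and $\E Y\le\nu$, then
\begin{equation}\label{bern}
\Pr(|Y-\E Y|\ge d)\le 2\exp\Big(-\frac{d^2}{2b(\nu+d)}\Big).
\end{equation}
If $b\ge1$, independent Poisson variables are also allowed as summands.

\section{Problem Formulation}\label{form}
We use the homogeneous setup of \cite{sse}. There are $n$ users, and any set of at most $N$ of them, possibly empty, can be activated in a slot. The temporal demands $\underline w_i,\overline w_i\in[0,1]$ define the \emph{quotas} $\ell_i=\lceil s\underline w_i\rceil$ and $u_i=\lfloor s\overline w_i\rfloor$. The window-length $s$ is always assumed feasible, that is, $\ell_i\le u_i$ for all $i$ and $\sum_i\ell_i\le Ns$. The quotas are \emph{exact} if $\ell_i=u_i$ for all $i$.

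\begin{Definition}[\bf Scheduler]
In each slot $t\in[s]$, a scheduler $Q$ chooses the active set as a possibly randomized function of the channels up to time $t$. It is \emph{fair} if, with probability one, every user $i$ is activated between $\ell_i$ and $u_i$ times. Its expected utility per slot is $U_s^Q$. The maximum of $U_s^Q$ over fair schedulers is $U_s^*$.
\end{Definition}

\begin{Definition}[\bf Channel Models]
In both of the following models, the channels are independent across users and i.i.d.\ over slots. Their laws are known and may differ between users.
\begin{itemize}
\item \emph{Orthogonal model.} Here $N=1$. Activating user $i$ yields $R_i\ge0$, whose law has finite support, and idling yields zero. The largest point of all the supports is $R_{\max}$.
\item \emph{Multi-user model.} User $i$ has a state $H_i\in[L]$ with law $p_i$. Activating a set yields $f(\cdot)\in[0,1]$, where $f$ is a function of the multiset of its states.
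\end{itemize}
\end{Definition}

\begin{Remark}
Continuous channels are handled by quantization. In the orthogonal model, rounding integrable utilities to a fine finite grid changes every $U_s^Q$ by an arbitrarily small amount, and the constant in Theorem \ref{th1} does not depend on the grid. In the multi-user model, the same applies to any continuous symmetric utility of gains in a fixed compact set.
\end{Remark}

\begin{Example}\label{ex}
Let $N=1$, $n=s$, $\ell_i=u_i=1$, and let each $R_i$ be Bernoulli$(1/n)$. Under a fair scheduler exactly $s-t+1$ users are eligible in slot $t$. Hence $U_s^*=\frac1n\sum_{k\le n}(1-(1-\frac1n)^k)\to 1/e$, while the long-term optimum tends to $1-1/e$.
\end{Example}

\section{Characterization of the Optimal Short-term Utility}\label{char}
This section treats the orthogonal model. The number of slots not claimed by lower quotas is $\sigma=s-\sum_i\ell_i$.

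\subsection{A Linear Programming Upper Bound}
A \emph{cell} is a pair $(i,r)$ with $\Pr(R_i=r)>0$. For a cell and for a set $S$ of cells, define
\[
\lambda_{i,r}=\ln\frac{\Pr(R_i\le r)}{\Pr(R_i<r)}\in(0,\infty],\qquad \phi(S)=1-e^{-\lambda(S)}.
\]
Let each cell be \emph{on} independently with probability $1-e^{-\lambda_{i,r}}$. By telescoping, the largest $r$ for which $(i,r)$ is on has the law of $R_i$. We may assume that $R_i$ is generated in this way, since the scheduler can sample the lower cells itself. The probability that some cell of $S$ is on equals $\phi(S)$. For $z\in[0,1]$ put
\[
\psi(z)=\sup_{\Lambda\ge0}\big(1-e^{-\Lambda}-z\Lambda\big)=1-z+z\ln z\le(1-z)^2 .
\]

In the next definition, $\mu_{i,t}(c)$ stands for the probability that user $i$ has been served $c$ times before slot $t$. The variable $y_{i,t}(c,r)$ stands for the probability that, in addition, it is served in slot $t$ with utility $r$.

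\begin{Definition}[\bf Short-term Linear Program]
Let $W_s$ be the maximum of $\frac1s\sum_{i,t,c,r}r\,y_{i,t}(c,r)$ over nonnegative $\mu,y$ subject to
\begin{align}
&\mu_{i,t+1}(c)=\mu_{i,t}(c)-y_{i,t}(c)+y_{i,t}(c-1),\qquad y_{i,t}(c)\le\mu_{i,t}(c),\label{p1}\\
&\mu_{i,1}(c)=\mathbbm 1_{\{c=0\}},\qquad \mu_{i,s+1}(c)=0\ \text{ for } c\notin[\ell_i,u_i],\label{p2}\\
&\sum_{i,c,r}\big(y_{i,t}(c,r)-z\lambda_{i,r}\mu_{i,t}(c)\big)^+\le\psi(z),\qquad z\in\mathcal Z=\{0,\tfrac1s,\dots,1\}.\label{p3}
\end{align}
Here $t\in[s]$, $0\le c\le s$, $y_{i,t}(c)=\sum_r y_{i,t}(c,r)$ and $y_{i,t}(-1)=0$.
\end{Definition}
With one additional variable for each positive part, this is a linear program whose size is polynomial in $s$ and the number of cells.

\begin{Proposition}\label{conv}
$U_s^*\le W_s$.
\end{Proposition}
\begin{proof}
Fix a fair scheduler and give $\mu,y$ the meanings above. Then \eqref{p1} and \eqref{p2} hold. Let $x_{i,r}$ be the probability, given the past, that slot $t$ serves $i$ and $R_i=r$. This event requires the cell $(i,r)$ to be on, so $x(S)\le\phi(S)$ for all $S$. Taking $S=\{v:x_v>z\lambda_v\}$ gives $\sum_v(x_v-z\lambda_v)^+\le\psi(z)$. If $C_i$ is the count of user $i$ before slot $t$, Jensen's inequality gives
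\[
\big(y_{i,t}(c,r)-z\lambda_{i,r}\mu_{i,t}(c)\big)^+\le\E\big[(x_{i,r}-z\lambda_{i,r})^+\mathbbm 1_{\{C_i=c\}}\big].
\]
Summing over $i,c,r$ proves \eqref{p3}.
\end{proof}

\subsection{Smoothing a Solution}
A solution cannot be followed directly. A user with a particular count may need a particular slot with high probability, and two such users can collide. We remove this obstruction by delaying each service for a random time.

Delete the users which no fair schedule can serve, namely those with $u_i=0$ or $\ell_i=\sigma=0$. This changes neither $U_s^*$ nor $W_s$. Any remaining user can be served in the first slot, so
\begin{equation}\label{crude}
\E\max_iR_i\le sU_s^*\le sW_s .
\end{equation}
Set
\[
\epsilon=s^{-1/13},\quad \eta=\epsilon^2,\quad\delta=\epsilon^{17/4},\quad K=\epsilon^{-9/4},\quad\kappa=\lceil1/\delta\rceil,\quad M=\lceil\eta s\rceil,\quad T=s+2M .
\]
Implied constants in this section are universal, and $s$ is assumed to exceed a universal constant. Then $K/\kappa\le\eta$ and $2\kappa/(\delta M)\le\eta$. Each of $\eta^2/\delta$, $\epsilon^2K$, $\epsilon^2\sqrt s/\kappa$ and $\eta^2s/\kappa$ is at least $\epsilon^{-1/4}/2$. A quantity is \emph{negligible} if it is $O(\exp(-s^{c}))$ for a universal $c>0$.

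Fix an optimal solution and let $m_i=\sum_{t,c}y_{i,t}(c)$. Then $m_i\in[\ell_i,u_i]$, and $\sum_im_i\le s$ by \eqref{p3} at $z=0$. Call user $i$ \emph{heavy} if $m_i\ge K$, and \emph{light} otherwise. The strategy will keep track of the first $k_i$ services of user $i$, where
\[
k_i=\begin{cases}0&\text{if $i$ is heavy},\\ u_i&\text{if $i$ is light and $u_i\le2\kappa$},\\ \kappa&\text{otherwise}.\end{cases}
\]
Light users have $k_i\ge\ell_i$. Put $\alpha_i=1$ for heavy users and $\alpha_i=\eta$ for light users.

\begin{Proposition}\label{smooth}
For each user $i$ one can compute deterministic rates $b_{i,r}(x)$, $x\in[0,T]$, and a continuous-time birth chain on $\{0,\dots,k_i\}$, called its \emph{counter}. The counter starts at $0$ and has birth rate $\sum_ra_{i,r}(x)$, where $a_{i,r}(x)$ depends on $x$ and on the current value of this counter. With $X=a+b$, the following hold.
\begin{enumerate}
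\item[(i)] $\sum_ra_{i,r}(x)\le2\delta$, and $b_{i,r}=0$ if $k_i=u_i$.
\item[(ii)] $\int_0^T\E X_{i,r}(x)\,dx$ lies between $1-\eta$ and $1$ times $\sum_{t,c}y_{i,t}(c,r)$.
\item[(iii)] For a light user, the expected number of births after the $\ell_i$th, plus $\int_0^T\sum_rb_{i,r}(x)\,dx$, is at most $m_i-\ell_i$.
\item[(iv)] For all $x$ and $z\in\mathcal Z$, we have $\E Y(x,z)\le(1+\eta)\psi(z)$, where
\[
Y(x,z)=\sum_{i,r}\Big(a_{i,r}(x)-\frac{z\lambda_{i,r}}{1-\delta}\Big)^++\sum_{i,r}\big(b_{i,r}(x)-\alpha_iz\lambda_{i,r}\big)^+ .
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
Fix a user and omit its index. Sums over $\tau$ run over $[s]$. By \eqref{p1}, $\mu$ gives the marginals of a discrete-time birth chain. Let $T_j$ be the slot of its $j$th birth, with $T_0=0$ and $T_j=\infty$ if there is no such birth. Then $\mu_\tau(c)=\Pr(T_c<\tau\le T_{c+1})$ and $y_\tau(c)=\Pr(T_{c+1}=\tau)$.

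Independently, let $D_0$ be uniform on $\{0,\dots,M-1\}$ and let $D_j=D_0+G_1+\dots+G_j$, where the $G_j$ are i.i.d.\ with $\Pr(G_j=g)=\delta(1-\delta)^g$, $g\ge0$. Let $q_j$ be the probability mass function of $D_j$. Define the delayed times $T_0'=0$ and $T_j'=T_j+D_j$, $j\ge1$. For $c<k$ and $t\ge1$, put
\[
\mu_t'(c)=\Pr(T_c'<t\le T_{c+1}'),\qquad y_t'(c,r)=\sum_\tau q_{c+1}(t-\tau)y_\tau(c,r).
\]
Then $y_t'(c)=\Pr(T_{c+1}'=t)$, so $\mu',y'$ satisfy the flow equation in \eqref{p1}. Since $G_{c+1}$ is memoryless,
\begin{equation}\label{haz}
y_t'(c)=\delta\Pr(T_{c+1}+D_c\le t\le T_{c+1}')\le\delta\mu_t'(c).
\end{equation}
Moreover,
\begin{equation}\label{mass}
\sum_\tau q_{c+1}(t-\tau)\mu_\tau(c)\le\Pr(T_c+D_{c+1}<t\le T_{c+1}')\le\mu_t'(c).
\end{equation}

For $x=t-1+\theta$ with $\theta\in[0,1)$, let $\tilde\mu_x=(1-\theta)\mu_t'+\theta\mu_{t+1}'$. By \eqref{haz}, $\tilde\mu_x\ge(1-\delta)\mu_t'$. When the counter equals $c<k$, set $a_r(x)=y_t'(c,r)/\tilde\mu_x(c)$, with $0/0=0$. In state $k$, set $a_r=0$. Then $\tilde\mu_x$ solves the forward equation, so it gives the law of the counter. Finally, set
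\[
b_r(x)=\sum_\tau q_0(t-\tau)\sum_{c\ge k}y_\tau(c,r).
\]

Item (i) follows from \eqref{haz} and \eqref{p2}. Let $G=G_1+\dots+G_{2\kappa}$, so that $\E G\le\eta M$. Each $y_\tau(c,r)$ has been spread over later times by one of $q_0,\dots,q_{2\kappa}$. The fraction moved past $T$ is at most $\Pr(G>M)\le\eta$, which proves (ii). The quantity in (iii) is at most $\sum_\tau\sum_{c\ge\ell}y_\tau(c)=m-\ell$.

For (iv), inequality \eqref{mass} and subadditivity of the positive part give
\[
\E\Big(a_r(x)-\frac{z\lambda_r}{1-\delta}\Big)^+\le\sum_{c<k}\big(y_t'(c,r)-z\lambda_r\mu_t'(c)\big)^+\le\sum_{c<k}\sum_\tau q_{c+1}(t-\tau)\big(y_\tau(c,r)-z\lambda_r\mu_\tau(c)\big)^+ .
\]
Either $b=0$, or $\sum_{c\ge k}\mu_\tau(c)\le\alpha$ for all $\tau$. For a light user with $k=\kappa$, the latter is Markov's inequality. Hence
\[
(b_r(x)-\alpha z\lambda_r)^+\le\sum_{c\ge k}\sum_\tau q_0(t-\tau)\big(y_\tau(c,r)-z\lambda_r\mu_\tau(c)\big)^+ .
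\]
For $j\le2\kappa$ and $d\ge0$ we have $q_j(d)\le\frac1M\Pr(G>d-M)$. This common bound sums over $d\ge0$ to $1+\E G/M\le1+\eta$. Summing over cells and applying \eqref{p3} for each $\tau$ proves (iv).
\end{proof}

Let $\rho=1+5\eta$. Call a time $x$ \emph{admissible} if $X(x)(S)\le\rho\,\phi(S)$ for every set $S$ of cells.

\begin{Proposition}\label{adm}
If the counters are independent, each fixed time is inadmissible with negligible probability.
\end{Proposition}
\begin{proof}
Omit $x$. Since $a=0$ for heavy users and $1/(1-\delta)+\eta\le1+2\eta$, every $S$ satisfies
\begin{equation}\label{XS}
X(S)\le Y(z)+(1+2\eta)z\lambda(S),\qquad z\in\mathcal Z.
\end{equation}
As $\psi(1)=0$, we have $Y(1)=0$ almost surely. The random part of $Y(z)$ is a sum of independent terms in $[0,2\delta]$, with total mean at most $2(1-z)^2$. If $1-z\ge\eta/2$, then \eqref{bern} shows that
\[
Y(z)\le(1+\eta)\psi(z)+\eta(1-z)
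\]
fails with probability at most $2\exp(-\eta^2/(16\delta))$. Assume that it holds for all such $z\in\mathcal Z$.

If $\lambda(S)\le\eta$, take $z=1$ in \eqref{XS} and use $\lambda(S)\le(1+\eta)\phi(S)$. Otherwise $\phi(S)\ge\eta/2$, and we take the largest $z\in\mathcal Z$ with $z\le e^{-\lambda(S)}$. Then $\psi(z)+z\lambda(S)\le1-z$, so
\[
X(S)\le(1+3\eta)(1-z)\le(1+3\eta)(\phi(S)+1/s)\le\rho\,\phi(S).\qedhere
\]
\end{proof}

\subsection{A Strategy Attaining the Bound}
The function $\phi$ is monotone and submodular. By Edmonds' theorem \cite{edmonds}, the vertices of the polytope $\{x\ge0:x(S)\le\phi(S)\text{ for all }S\}$ are the greedy vectors of ordered lists of cells. Such a vector gives the selection probabilities of the rule which picks the first cell on the list that is on. Consequently, each point $x$ of the polytope is realized by a rule which selects at most one on cell, and selects $v$ with probability exactly $x_v$. Membership and a decomposition into vertices can be computed in polynomial time \cite{gls}.

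\begin{Definition}[\bf Delayed Counter Strategy]\label{strat}
The strategy has two layers.

\emph{Proposals.} Simulate a Poisson clock of rate $\rho$ on $[0,T]$, and mark each tick \emph{real} with probability $1-\epsilon$. A real tick uses the cells of the next slot, if one remains. All other ticks use privately sampled cells. At an admissible time, a tick selects an on cell $(i,r)$ with probability $X_{i,r}/\rho$. A selection is a \emph{jump} of user $i$. It is a birth of the counter with probability $a_{i,r}/X_{i,r}$, and is \emph{untracked} otherwise. At inadmissible times, ticks select nothing. Births and untracked jumps are then generated privately at rates $a$ and $b$, and marked real with probability $1-\epsilon$. A real tick proposes the selected user for its slot, or proposes to idle if there is none.

\emph{Tickets.} Let $B_0=\sum_i(m_i-\ell_i)\le\sigma$, $B=\max(B_0,\sqrt s)$ and $\sigma_1=\min(\sigma,\lceil B\rceil)$. Create $\ell_i$ personal tickets for each user $i$, $\sigma_1$ extra tickets, and $\sigma-\sigma_1$ idle tickets. The first $\ell_i$ proposals of user $i$ request its personal tickets. Its next $u_i-\ell_i$ proposals, called \emph{extra}, request extra tickets. Idle proposals request idle tickets. Each request is for the first ticket of its kind not requested before. If none is left, and in all other cases, the slot makes no request.

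If the requested ticket is unused, the slot uses it and carries out the proposal. Every other slot uses a uniformly random unused ticket. It then serves the owner if the ticket is personal, and idles otherwise.
\end{Definition}

\begin{Theorem}\label{th1}
There is a universal constant $C$ with the following property. Every feasible setup in the orthogonal model has a fair scheduler $Q$, running in time polynomial in $s$ and the number of cells, such that
\[
(1-Cs^{-1/13})W_s-\Delta\;\le\;U_s^Q\;\le\;U_s^*\;\le\;W_s .
\]
Here $\Delta=0$ if the quotas are exact, or $\sigma=0$, or $\sigma\ge\sqrt s$. Otherwise $\Delta=R_{\max}/\sqrt s$.
\end{Theorem}
\begin{proof}
The upper bound is Proposition \ref{conv}. For $s$ below a universal constant, any fair scheduler will do once $C$ is large. Otherwise let $Q$ be the strategy of Definition \ref{strat}. It uses all $s$ tickets, so user $i$ gets $\ell_i$ services from personal tickets and at most $u_i-\ell_i$ others. Thus $Q$ is fair.

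\emph{Step 1: concentration.} At all times, births and untracked jumps occur one at a time at the rates $a$ and $b$. Hence the counters are independent, and the untracked jumps form Poisson processes independent of each other and of the counters. The marks are independent of these processes. We claim that the following statements hold on $[0,T]$ except with negligible probability.
\begin{enumerate}
\item[(a)] No tick or jump occurs at an inadmissible time.
\item[(b)] At most $(1-\epsilon/2)s-1$ ticks are real, and at most $\sigma-B_0+O(\eta s)$ ticks select nothing.
\item[(c)] Each heavy user $i$ has at most $(1-\epsilon/2)m_i-1$ real jumps.
\item[(d)] Each light user has fewer than $\kappa$ untracked jumps.
\item[(e)] Excluding the first $\ell_i$ births of each user $i$, the light users have at most $(1-\epsilon)\sum_{i\text{ light}}(m_i-\ell_i)+\epsilon B/2-1$ real jumps in total.
\end{enumerate}
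The total jump rate is $Y(x,0)$, and $\E Y(x,0)^2=O(1)$ by Proposition \ref{smooth}(i),(iv). So (a) follows from Proposition \ref{adm} and the Cauchy--Schwarz inequality. The number of ticks is Poisson with mean $s+O(\eta s)$. By Proposition \ref{smooth}(ii), the number of jumps has mean between $\sum_im_i-\eta s$ and $s$. Since $s-\sum_im_i=\sigma-B_0$, statement (b) follows from (a) and \eqref{bern} with $b=2\kappa$ and $d=\eta s$.

There are at most $s$ heavy users. The number of real jumps of each is Poisson with mean at most $(1-\epsilon)m_i$, so (c) follows from \eqref{bern} with an exponent of order at least $\epsilon^2K$. For (d), the failure probability of user $i$ is at most $m_i^\kappa/\kappa!\le m_i(e\eta)^\kappa$, and $\sum_im_i\le s$. For (e), use Proposition \ref{smooth}(iii) and \eqref{bern} with $b=2\kappa$. The exponent has order at least $\epsilon^2\sqrt s/\kappa$.

Call a time $x$ \emph{regular} if (a)--(e) hold on $[0,x)$. This event depends only on the past. All the counts above increase with time, so it fails with negligible probability.

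\emph{Step 2: the value of the proposals.} Let $S_\theta$ be the set of cells with $r>\theta$, so that $\phi(S_\theta)=\Pr(\max_iR_i>\theta)$. By \eqref{XS} at $z=1$ and $z=0$,
\[
X(x)(S_\theta)\le\min\{2\lambda(S_\theta),Y(x,0)\}\le2(2+Y(x,0))\phi(S_\theta).
\]
Integrating over $\theta$ and using \eqref{crude} gives $\sum_{i,r}rX_{i,r}(x)\le2(2+Y(x,0))sW_s$. The expected sum of the values $r$ selected by real ticks at regular times is therefore
\begin{equation}\label{val}
(1-\epsilon)\int_0^T\E\Big[\mathbbm 1_{\{x\text{ regular and admissible}\}}\sum_{i,r}rX_{i,r}(x)\Big]dx\ \ge\ (1-O(\epsilon))sW_s .
\end{equation}
Indeed, without the indicator the integral is at least $(1-\eta)sW_s$ by Proposition \ref{smooth}(ii). By Cauchy--Schwarz, the indicator removes a negligible multiple of $W_s$.

\emph{Step 3: the tickets.} Consider a real tick at a regular time, and include it in all counts. By (b), its slot $t$ is at most $(1-\epsilon/2)s$. By (c), (d) and the choice of $k_i$, no user has been proposed more than $u_i$ times. A heavy user has at most $(1-\epsilon/2)(m_i-\ell_i)$ extra proposals. Together with (e), this bounds the number of extra proposals by $B$.

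If the quotas are exact or $\sigma=0$, then $m_i=\ell_i$ for all $i$, and by (c) and Proposition \ref{smooth}(iii) there are no extra proposals. If $\sigma\ge\sqrt s$, then $\sigma_1\ge B$. In these cases every proposal of a user at a regular time requests a ticket. In the remaining case $B=\sqrt s$, and those which do not have total value at most $R_{\max}\sqrt s$. Since $\sigma_1\le B_0+\sqrt s+1$, statement (b) shows that in every case the number $F$ of slots before $t$ without a request is $O(\eta s)$.

Condition on the whole proposal layer, which does not depend on the tickets. Before slot $t$, exactly $t-1-F$ tickets have been requested, and all of them are used. So exactly $F$ of the other $s-t+1+F$ tickets are used, and by symmetry they form a uniformly random subset. A request in slot $t$ thus fails with probability at most $F/(s-t+1)=O(\eta/\epsilon)=O(\epsilon)$. A successful proposal from the cell $(i,r)$ earns $R_i\ge r$. Combining this with \eqref{val} completes the proof.
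\end{proof}

\begin{Corollary}\label{cor}
Fix $\gamma>0$. In the orthogonal model with exact quotas or $\sigma\ge\sqrt s$, there is a fair scheduler with $U_s^Q\ge(1-\gamma)U_s^*$ which runs in time polynomial in $s$ and the number of cells.
\end{Corollary}
\begin{proof}
If $s\ge(C/\gamma)^{13}$, use Theorem \ref{th1}. Otherwise the exact dynamic program has at most $(n+1)^s=n^{O(1)}$ states per slot. Each step computes the expected maximum of independent variables, which takes polynomial time.
\end{proof}

\begin{Remark}
The case $\ell_i=0$, $u_i=1$ is online stochastic matching with i.i.d.\ arrivals and independent edge weights. If the weights within an arrival may be dependent, approximating the optimal online value within $1\pm\gamma_0$ is NP-hard for some $\gamma_0>0$ \cite[Theorem 3.1]{ty}.
\end{Remark}

\section{Multi-user Scheduling Strategy}\label{multi}
We now turn to the multi-user model, where users can be complements and the argument above does not apply. We replace the fairness constraints by a penalty, reduce the upper quotas, and then pass to a system with boundedly many types of users, which can be solved exactly. The constants of Section \ref{char} are not used again.

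\subsection{Replacing the Constraints by a Penalty}
If a scheduler activates user $i$ a total of $C_i$ times, its \emph{violation} is $D=\sum_i\big((\ell_i-C_i)^++(C_i-u_i)^+\big)$.

\begin{Proposition}\label{repair}
For every $N$ and $\gamma>0$ there is $\omega\ge1$ with the following property. Any scheduler can be converted, online and with polynomial overhead, into a fair scheduler which in expectation makes a different choice in at most $\gamma s+\omega\E D$ slots.
\end{Proposition}
\begin{proof}
Run the given scheduler in simulation, call its choices proposals, and condition on all of them. Remove from the proposals every activation of a user $i$ after its $u_i$th. This affects at most $D$ slots. Give user $i$ a total of $\ell_i$ tickets, which are requested by its first $\ell_i$ proposed activations. With $T$ slots left, let $d_i$ be its number of unused tickets. We maintain the feasibility conditions of \cite{sse},
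\begin{equation}\label{inv}
T-d_i\ge0\quad(i\in[n]),\qquad NT-\sum_id_i\ge0,
\end{equation}
and call their left sides \emph{slacks}.

Accept a proposal if its requested tickets are unused and using them preserves \eqref{inv}. Otherwise reject it and use systematic sampling \cite{madow}: lay half-open intervals of lengths $d_i/T$ end to end, and activate the users whose intervals meet a uniformly shifted copy of $\mathbb Z$. Each of these users spends a uniformly random unused ticket. The activated set has between $\lfloor\sum_id_i/T\rfloor$ and $N$ members, and contains every user with $d_i=T$. Since $k-\lfloor k/T\rfloor$ is nondecreasing in the integer $k$, this preserves \eqref{inv}. At the end all tickets are used. Activations without a ticket come only from accepted proposals, so the result is fair.

Consider only the slots with $T>\gamma s$. Let $Z_t$ count the rejections up to slot $t$, and let $Z_t'$ count those caused by a used ticket. A rejection spends any given unused ticket with probability $1/T$, and a proposal requests at most $N$ tickets. Hence
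\begin{equation}\label{gron}
\E Z_t'\le\frac N{\gamma s}\sum_{\tau<t}\E Z_\tau .
\end{equation}

Every slot lowers each slack by an integer between $0$ and $N$. Had all proposals been accepted, each slack would have ended at $-D$ or above. Suppose a slack first causes a rejection in slot $\tau$. In the run which accepts everything, this slack is then below $NZ_{\tau-1}$ after slot $\tau$. So fewer than $D+NZ_{\tau-1}$ later proposals lower it, and it causes at most $D+NZ_{\tau-1}$ rejections in total.

The slack of user $i$ can cause a rejection only if $\ell_i\ge d_i=T>\gamma s$. Thus at most $1+N/\gamma$ slacks do so. Taking them in the order of their first rejections gives $Z_t\le c(Z_t'+D)$ with $c=(N+1)^{1+N/\gamma}$. With \eqref{gron}, the discrete Gronwall inequality yields $\E Z_t\le cDe^{cN/\gamma}$. Take $\omega=1+ce^{cN/\gamma}$.
\end{proof}

Fix $\gamma$ and this $\omega$. The \emph{payoff} of a scheduler is its expected total utility minus $\omega\E D$. In what follows $\xi>0$ is small, and implied constants depend only on $N$, $L$ and $\omega$. When one scheduler imitates another, a slot where the imitation fails is called \emph{spoiled}. Each spoiled slot changes the payoff by $O(1)$.

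\subsection{Reducing the Upper Quotas}
Assume $\ell_i\ge1$ for all $i$, so that $n\le Ns$. Let $e_i(h)=\min\{u_i,sp_i(h)\}$. Call a state $h$ \emph{common} if $\sum_ie_i(h)\ge s/\xi^3$, and \emph{rare} otherwise. Put $e_i=\sum_{h\text{ rare}}e_i(h)$.

\begin{Definition}[\bf Trimmed System]
Replace each upper quota by $u_i'=\min\{u_i,\ell_i+\lceil\xi^{-4}e_i\rceil\}$. For each common state $h$, add $N$ auxiliary users which are always in state $h$ and have quotas $0$ and $s$.
\end{Definition}
The upper quotas of the trimmed system sum to at most $As$, where $A=2N+NL+L\xi^{-7}$.

\begin{Proposition}\label{trim}
\emph{(i)} The trimmed system has a scheduler which respects its upper quotas and has payoff at least $sU_s^*-O(\xi s)$. \emph{(ii)} Any scheduler which respects these upper quotas can be imitated in the original system with polynomial overhead and a payoff loss of $O(\xi s)$.
\end{Proposition}
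\begin{proof}
(i) Follow an optimal fair scheduler. When it activates user $i$ in a common state after the $\ell_i$th activation, use an auxiliary user instead. The quota $u_i'$ can be exceeded only if $u_i'<u_i$. In that case $e_i(h)=sp_i(h)$ for all rare $h$, so the number $Y_i$ of slots in which $i$ has a rare state is binomial with mean $e_i$. There is no excess if $e_i=0$. Otherwise, with $k=\lceil\xi^{-4}e_i\rceil$, the expected excess is at most
\[
\E(Y_i-k)^+\le\E[Y_i(Y_i-1)]/k\le\xi^4e_i .
\]
These terms sum to at most $L\xi s$. Omit the excess activations.

(ii) Independently of the scheduler and of the other users, assign each original user to at most one common state, each with probability $\xi$. An assigned user is activated only as a substitute for an auxiliary user of its assigned state, and at most $u_i$ times. A slot is spoiled, and left idle, if the scheduler asks for an assigned user or if substitutes are missing. The expected number of slots of the first kind is at most $NL\xi s$, and so is the expected violation of the assigned users.

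Fix a common $h$. The sum of $e_i(h)/s$ over the users assigned to $h$ has mean at least $\xi^{-2}$, and variance at most its mean. It is therefore at least $\xi^{-2}/2$ with probability $1-O(\xi^2)$. Users who have reached their upper quotas contribute at most $N$ to it. So the others have $\sum p_i(h)\ge\xi^{-2}/2-N$. By Chebyshev's inequality, at least $N$ of them are in state $h$ in a given slot, with probability $1-O(\xi^2)$.
\end{proof}

\subsection{Reducing the Number of User Types}
We work in the trimmed system and write $u_i$ for its upper quotas. Set
\[
K=\lceil(A/\xi)^2\rceil,\qquad\mathcal G=\{0\}\cup\{(\xi/A)(1+\xi)^k:0\le k\le g\},\qquad M=\max\mathcal G,
\]
\[
Z=(K+1)^3(g+2)^L,\qquad\beta=\frac{\xi}{KZ},\qquad\delta=\frac{\xi}{AM^2}.
\]
Choose $g$ so that $\beta M\ge2N/\xi$. This is possible because $M$ grows exponentially in $g$, and $Z$ only polynomially. Assume $s\ge\max\{LM,1/\beta\}$.

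\begin{Definition}[\bf Token System]
The users with $u_i>\delta s$ are called \emph{large} and are kept. Every other user $i$ is replaced by $j_i=\lceil u_i/K\rceil$ \emph{tokens}, with quotas $\lfloor\ell_i/j_i\rfloor$ and $\lfloor u_i/j_i\rfloor$. Their \emph{profile} $\pi_i$ assigns to each $h$ the largest element of $\mathcal G$ not exceeding $sp_i(h)/j_i$. In each slot, a token with profile $\pi$ independently displays $h$ with probability $\pi(h)/s$, and otherwise displays nothing.

The \emph{class} of a token consists of its profile, its two quotas and its current count, so there are at most $Z$ classes. Initially, $\lceil\beta s\rceil$ \emph{spare} tokens are added to every possible class.

In each slot, a controller activates at most $N$ large users and tokens, all below their upper quotas. If every activated token displays a state, it earns the value of $f$ on the active states. Otherwise it earns $-N\omega$. At the end it pays $\omega$ times the violation of all large users and tokens.
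\end{Definition}

There are at most $A/\delta$ large users, and tokens of the same class are interchangeable. A state of the system can thus be described by the counts of the large users and the number of tokens in each class. This gives polynomially many states. Within a slot, the controller needs only the states of the large users and, for each class and each $h$, the number of tokens displaying $h$, truncated at $N$. This observation has boundedly many values, and its law is computable in polynomial time. Hence backward induction finds an optimal controller, and its payoff $V$, in polynomial time.

\begin{Proposition}\label{token}
\emph{(i)} $V\ge sU_s^*-O(\xi s)$. \emph{(ii)} The trimmed system has a polynomial-time scheduler which respects the upper quotas and has payoff at least $V-O(\xi s)$.
\end{Proposition}
\begin{proof}
Both parts use one coupling. In each slot, and for each user $i$ which is not large, choose one of its tokens $J_i$ uniformly. \emph{Light} it with the state $H_i$ with probability $j_i\pi_i(H_i)/(sp_i(H_i))$. Every token of $i$ is then lit with $h$ with probability $\pi_i(h)/s$, but at most one is lit. With $q_i=\sum_h\pi_i(h)/s$, the total variation distance between this pattern and independent displays is
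\[
j_iq_i\big(1-(1-q_i)^{j_i-1}\big)\le(j_iLM/s)^2 .
\]
Since $j_i\le\delta s$ and $\sum_ij_i\le As$, these distances sum to at most $L^2\xi$. Use a maximal coupling for each user. The lit tokens then agree with the displays in all but $O(\xi s)$ slots in expectation. Note also that the upper quotas of the spare tokens sum to at most $KZ\lceil\beta s\rceil\le2\xi s$.

(ii) Generate displays from the channel states by the coupling, simulate the spares, and run the optimal controller. Activate the large users it chooses and the owners of the tokens it chooses. Idle instead if the coupling fails, if a spare is chosen, or if a chosen token displays nothing. The first two cases spoil $O(\xi s)$ slots. In the third, the controller has already paid $N\omega$, which covers the additional violation. In all other slots, the chosen tokens have distinct owners whose states equal the displays. The upper quotas are respected, and rounding the lower quotas adds at most $\sum_i(j_i-1)\le As/K\le\xi s$ to the violation.

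(i) Let $Q$ be the scheduler of Proposition \ref{trim}(i). The controller labels each token either as a particular token of a user or as a spare, and may exchange the labels of two tokens in the same class. In each slot it generates the variables $H_i$, $J_i$ and the lit tokens from the displays of the non-spare tokens, using the coupling in reverse. These variables have the correct law given the past, and are independent of the displays of the spares.

The controller runs $Q$ on the generated states and activates the same large users. Suppose $Q$ activates another user $i$ in state $h$. We charge this activation to the label $J_i$. If that token has reached its upper quota, the activation is omitted. Otherwise:
\begin{itemize}
\item If $\pi_i(h)<M$, activate $J_i$.
\item If $\pi_i(h)=M$, look for a spare of the same class which displays $h$. If there is one, exchange its label with $J_i$. Then activate the token now labeled $J_i$.
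\end{itemize}
A token is never activated while labeled as a spare. Hence every class keeps exactly $\lceil\beta s\rceil$ spares.

We count the slots in which an activated token does not display the required state although the coupling holds. If $0<\pi_i(h)<M$, then given $Q$'s choice, $J_i$ is unlit with probability at most $\xi$. If $\pi_i(h)=0$, then $sp_i(h)<\xi j_i/A$, so such pairs $(i,h)$ occur at most $L\xi s$ times in expectation. If $\pi_i(h)=M$, the number of spares of the class which display $h$ is binomial with mean at least $2N/\xi$, independently of $Q$'s choice and of $J_i$. It is below $N$ with probability $O(\xi)$. So $O(\xi s)$ slots are spoiled.

Finally, $Q$ does not observe the $J_i$. Given its run, the number of activations charged to a label of user $i$ is Binomial$(C_i,1/j_i)$, with mean at most $K$. It equals $C_i$ if $j_i=1$. Otherwise its expected distance from $C_i/j_i$ is at most $\sqrt K$. The users with $j_i\ge2$ own at most $2As/K$ tokens. Therefore the expected number of omitted activations is at most $2As(\sqrt K+1)/K=O(\xi s)$. The same bound holds for the expected excess of the violation of the non-spare tokens over that of their owners. The spares add at most $2\xi s$ to the violation, which proves (i).
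\end{proof}

\begin{Theorem}\label{th2}
Fix $N$, $L$ and $\epsilon>0$. For every feasible setup in the multi-user model with $\ell_i\ge1$ for all $i$, there is a fair scheduler $Q$ with
\[
U_s^Q\ge U_s^*-\epsilon
\]
which can be constructed and run in time polynomial in $n$ and $s$. The polynomial depends only on $N$, $L$ and $\epsilon$.
\end{Theorem}
\begin{proof}
Take $\gamma=\epsilon/2$ in Proposition \ref{repair}. Propositions \ref{token} and \ref{trim}(ii) give a polynomial-time scheduler for the original system with payoff at least $sU_s^*-O(\xi s)$. Choose $\xi$ so that the error is at most $\gamma s$. Utilities lie in $[0,1]$, so the conversion in Proposition \ref{repair} produces a fair scheduler whose expected total utility is at least this payoff minus $\gamma s$. This proves the claim for $s\ge\max\{LM,1/\beta\}$. For smaller $s$, both $s$ and $n\le Ns$ are bounded, and we solve the dynamic program exactly.
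\end{proof}

\begin{Remark}
The bound on the alphabet cannot be removed for $N=3$ unless $\mathrm P=\mathrm{NP}$. Given an instance of three-dimensional matching on $n$ elements, make each element a user with its own constant state. Let $\ell_i=u_i=1$ and $s=n/3$, and let $f$ be the indicator of the allowed triples. Then $sU_s^*$ is the size of a maximum matching. For some $\epsilon_0>0$, it is NP-hard to distinguish $U_s^*=1$ from $U_s^*\le1-\epsilon_0$ \cite{petrank}.
\end{Remark}

\section{Conclusion}\label{conc}
We have studied short-term fair scheduling over independent channels, without requiring users to receive many slots per window. For one active user per slot, a linear program determines the optimal utility up to a relative error which vanishes uniformly in the number of users, provided the quotas are exact or leave at least $\sqrt s$ slots free. For a fixed number of active users, a fixed channel alphabet and positive lower quotas, the optimum of any $[0,1]$-valued symmetric utility can be approached additively in polynomial time. The exponent $1/13$ has not been optimized. It remains open to find the best exponent, to obtain a multi-user scheme with a practical running time, and to treat channels with memory.

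\end{document}
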